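# A generic cone constraint qualification and a penalty method associated with it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cone-Continuity Property (CCP) is the weakest constraint qualification under which the Approximate KKT condition (AKKT) implies KKT. We prove that, for every optimality condition defined by a vanishing residual, such a "strict" constraint qualification must imply Abadie's condition and Clarke regularity of the feasible set. We then go past this limit. We introduce a necessary optimality condition, Restoration-AKKT (RAKKT), and identify its weakest strict constraint qualification, the Generic Cone Property (GCP). We also give a penalty method whose nonconvex subproblems are solved only to approximate stationarity. For semialgebraic or analytic constraints and almost every choice of $2n+1$ parameter vectors, all its feasible limit points satisfy RAKKT. For $C^1$ constraints, any given feasible point that violates RAKKT is avoided for almost every choice.

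GCP is strictly weaker than CCP and than every other constraint qualification that guarantees KKT limits for the external penalty method. It holds for complementarity constraints under MPCC-LICQ. For semialgebraic or analytic constraints, it follows from cone continuity along a dense set of linearized directions, and from Abadie's condition if the linearized cone spans the null space of the equality Jacobian.

**Keywords:** Constrained optimization, Sequential optimality conditions, Constraint qualifications, Penalty methods, Complementarity constraints.

## 1 Introduction

This paper deals with the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$. Let $\Omega$ be the feasible set, let $x^*\in\Omega$, and let $J(x^*)$ index the inequalities that are active at $x^*$. Put

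$$K(x)=\Big\{\sum_{i=1}^m\lambda_i\nabla h_i(x)+\sum_{j\in J(x^*)}\mu_j\nabla g_j(x):\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.$$

The KKT conditions read $-\nabla f(x^*)\in K(x^*)$. A local minimizer may violate them, but it always satisfies AKKT: there are $x^k\to x^*$ and $w^k\in K(x^k)$ with $\nabla f(x^k)+w^k\to0$.

A property of the constraints is a *strict constraint qualification* for an optimality condition if, whatever the objective, the two together imply KKT. Andreani, Martínez, Ramos and Silva [4, Theorem 3.1] proved that the weakest one for AKKT is CCP:

$$\limsup_{x\to x^*}K(x)\subset K(x^*).$$

Later work weakened CCP by strengthening AKKT. The weakest strict constraint qualifications are known for the approximate gradient projection (AGP) and complementary (CAKKT) conditions [5], for the positive condition PAKKT [1], and for PCAKKT and AL-AKKT [2]. The last of these gives the best possible result for the safeguarded augmented Lagrangian method. That method also reaches KKT points under the local error bound [3].

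All these constraint qualifications imply

$$N_\Omega(x^*)\subset K(x^*), \tag{1.2}$$

where $N_\Omega$ is the limiting normal cone. This inclusion amounts to Abadie's condition together with Clarke regularity of $\Omega$ at $x^*$. Theorem 4.6 shows that no optimality condition defined by a vanishing residual can avoid it. Guignard's condition is enough for methods that minimize subproblems globally [8] or project exactly onto $\Omega$ [16], but these operations are intractable in general. Can a general-purpose method that relies on local solves dispense with (1.2)?

We will show that it can. We define the condition RAKKT, which implies AKKT, and its weakest strict constraint qualification GCP (Theorem 3.1). We then give a penalty method associated with RAKKT (Theorem 3.4). For *tame* constraints, which include semialgebraic and analytic ones, all its feasible limit points satisfy RAKKT for almost every choice of its parameters. For $C^1$ constraints, the exceptional set of parameters depends on the point and on the objective.

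Let $L$ be the linearized cone at $x^*$. Each of the following implies GCP:

1. CCP, or any other constraint qualification that guarantees KKT limits for the external penalty method (Theorem 4.1).
2. An error bound along almost every direction of $L$ or, for tame constraints, cone continuity along a dense set of directions of $L$ (Theorem 4.3).
3. Abadie's condition, if the constraints are tame and $\operatorname{span}L=\ker h'(x^*)$ (Theorem 4.4).
4. MPCC-LICQ, for problems with complementarity constraints (Theorem 4.5).

Clarke regularity may fail in case 3, and even Abadie's condition may fail in case 4. In case 4, augmented Lagrangian methods guarantee only C-stationarity in general [14]. Stronger conclusions are available for methods that treat complementarity explicitly, such as [9]. Our method does not use this structure.

Several ingredients come from elsewhere. Directional error bounds are due to Gfrerer [12], and directional forms of cone continuity to Benko and Mehlitz [7]. They use them in critical directions to obtain multipliers at minimizers, whereas we need them only in generic directions and connect them with an algorithm. Restoration phases are classical [15]. Trial steps that improve the quality of limit points appear in direct search [6], with asymptotically dense directions, and in [13], with random ones. The dimension count in Theorem 3.4 follows an idea of Sontag [19].

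Section 2 contains the definitions and two lemmas. Section 3 presents RAKKT, GCP and the algorithm. Section 4 compares GCP with other constraint qualifications, and Section 5 has the final remarks.

## 2 Basic definitions and preliminaries

We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\alpha^+=\max\{0,\alpha\}$, $C^\circ$ for the polar of a cone, $\operatorname{ri}C$ for the relative interior and $\Pi_S$ for the orthogonal projector onto a subspace $S$. The contingent cone is $T_\Omega(x)$, and $N_\Omega(x^*)$ is the outer limit of $T_\Omega(x)^\circ$ as $x\to x^*$ in $\Omega$. The linearized cone is $L=K(x^*)^\circ$, and Abadie's condition is $T_\Omega(x^*)=L$.

The Clarke tangent cone equals $N_\Omega(x^*)^\circ$ and is contained in $T_\Omega(x^*)$ [18, Theorems 6.26 and 6.28]. Hence (1.2) implies Abadie's condition. A *descent direction* is a vector $d$ with $\langle\nabla f(x^*),d\rangle<0$.

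Let $\mathcal C_0$ be the list of all functions $h_i$, $-h_i$ and $g_i$. Infeasibility is measured by

$$v(x)=\Big(\sum_{c\in\mathcal C_0}(c(x)^+)^2\Big)^{1/2},\qquad \Phi=\tfrac12v^2,\qquad \nabla\Phi=\sum_{c\in\mathcal C_0}c^+\nabla c .$$

For $j=1,\dots,p$, form $\mathcal C_j$ by appending to $\mathcal C_0$ the functions $-g_i$ with $i\ne j$. Define

$$F_j=\{d:\ \langle\nabla c(x^*),d\rangle\le0\ \text{ for all } c\in\mathcal C_j \text{ with } c(x^*)=0\},\qquad j=0,\dots,p .$$

Thus $F_0=L$, and for $j\ge1$, $F_j$ is the face of $L$ on which every active inequality other than $g_j$ stays active to first order.

We write $y^k\xrightarrow{u}x^*$ if $(y^k-x^*)/t_k\to u$ for some $t_k\downarrow0$. By differentiability, such a sequence satisfies

$$v(y^k)=o(t_k)\iff u\in L. \tag{2.1}$$

Let $P$ be the set of all limits of sequences $\rho_k\nabla\Phi(y^k)$ with $\rho_k\ge0$ and $y^k\to x^*$. Call $u\neq0$ *flat* if $\nabla\Phi(y^k)/\Phi(y^k)\to0$ along some infeasible sequence $y^k\xrightarrow{u}x^*$. If $u$ is flat, put $P_u=\mathbb R^n$. For any other $u\ne0$, define $P_u$ like $P$, using only sequences $y^k\xrightarrow{u}x^*$.

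**Definition 2.1.** A direction $d\in L\setminus\{0\}$ is *blocked* if every neighborhood of $d$ contains some $u\in L\setminus\{0,d\}$ with $d-u\in P_u$. Otherwise $d$ is *free*. The face $F_j$ is *free* if its blocked directions form a Lebesgue null subset of $\operatorname{span}F_j$.

The name reflects the following lemma: local restoration of feasibility can fail persistently only in a blocked direction.

**Lemma 2.1.** *Let $d\in L\setminus\{0\}$. Suppose that, for arbitrarily small $\theta>0$, there are $t_k\downarrow0$, points $z^k$ with $(z^k-x^*)/t_k\to d$, and points $y^k\in B_k=\mathbb B(z^k,\theta t_k)$ such that*

$$0<\Phi(y^k)\le\Phi(z^k),\qquad \operatorname{dist}\big(-\nabla\Phi(y^k),N_{B_k}(y^k)\big)=o(\Phi(y^k)). \tag{2.2}$$

*Then $d$ is blocked.*

*Proof.* Fix such a $\theta<\|d\|$. Along a subsequence, $(y^k-x^*)/t_k\to u\in\mathbb B(d,\theta)$, so $u\ne0$. By (2.1), $v(y^k)\le v(z^k)=o(t_k)$, and hence $u\in L$.

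If $u$ is flat, then $d-u\in P_u$. Should $u$ equal $d$, we replace it by $(1-\theta/\|d\|)d$, which is also flat.

If $u$ is not flat, then $\liminf\|\nabla\Phi(y^k)\|/\Phi(y^k)>0$. By (2.2), the distance from $-\nabla\Phi(y^k)/\|\nabla\Phi(y^k)\|$ to $N_{B_k}(y^k)$ tends to zero. So, for large $k$, $y^k$ lies on the boundary of $B_k$ and $N_{B_k}(y^k)=\mathbb R_+(y^k-z^k)$. It follows that $\|u-d\|=\theta$ and $\theta\nabla\Phi(y^k)/\|\nabla\Phi(y^k)\|\to d-u$. Again $d-u\in P_u$. □

We call the constraints *tame* if the restrictions of $h$ and $g$ to compact boxes are definable in an o-minimal expansion of the real field. Semialgebraic and real-analytic constraints are tame. We use the following standard facts [11].

- **(T1)** Sets described by first-order formulas in definable data are definable. This covers closures, derivatives and limits.
- **(T2)** A definable function on $(0,1)$ is $C^1$, and constant or strictly monotone, on some interval $(0,\delta)$. Every point in the closure of a definable set is the limit of a definable curve in that set.
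- **(T3)** A definable subset of $\mathbb R^r$ is null if and only if it has empty interior, if and only if its dimension is less than $r$. For nonempty definable $X$, $\dim(\overline X\setminus X)<\dim X$. Projections do not increase dimension. A definable set whose fibers over $\mathbb R^r$ have dimension at most $s$ has dimension at most $r+s$.

**Lemma 2.2.** *Assume that the constraints are tame. Then:*

*(i) $\|\nabla\Phi(y)\|/\Phi(y)\to\infty$ as $y\to x^*$ with $y\notin\Omega$. In particular, no direction is flat.*

*(ii) $\langle w,u\rangle\ge0$ for all $u\ne0$ and $w\in P_u$.*

*Proof.* If (i) fails, (T2) gives a constant $C$ and an infeasible definable curve $y(s)\to x^*$ on which $\|\nabla\Phi\|\le C\Phi$. For small $s$ its components are monotone, so it has finite length. Since $|\frac{d}{ds}\log\Phi(y(s))|\le C\|y'(s)\|$, the function $\log\Phi(y(s))$ stays bounded. This contradicts $\Phi(x^*)=0$.

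For (ii), note that $(0,u,w)$ lies in the closure of the set of triples $(t,\tilde u,\tilde w)$ with $t>0$ and $\tilde w\in\mathbb R_+\nabla\Phi(x^*+t\tilde u)$. By (T2), it is the limit of a definable curve $(t,u(t),w(t))$ in this set, parametrized by $t$. Put $y(t)=x^*+tu(t)$. The components of $y'(t)$ are monotone for small $t$, so l'Hôpital's rule gives $y'(t)\to u$.

For small $t$, the function $\Phi(y(t))$ is monotone and nonnegative, and it tends to $0$ as $t\downarrow0$. It is therefore nondecreasing. Thus $\langle w(t),y'(t)\rangle\ge0$, and we let $t\downarrow0$. □

## 3 The Generic Cone constraint qualification

### 3.1 RAKKT and its weakest strict constraint qualification

**Definition 3.1.** A point $x^*\in\Omega$ satisfies *RAKKT* if

- (a) $\nabla f(x^k)+\rho_k\nabla\Phi(x^k)\to0$ for some $x^k\to x^*$ and $\rho_k\ge0$, and
- (b) no free face $F_j$ contains a descent direction.

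**Definition 3.2.** A point $x^*\in\Omega$ satisfies the *Generic Cone Property* (GCP) if

$$P\cap\bigcap_{F_j\text{ free}}F_j^\circ\ \subset\ K(x^*). \tag{3.1}$$

If no face is free, the left side is $P$. Since $F_0^\circ=K(x^*)$, GCP holds whenever $L$ is free.

**Theorem 3.1.** *Every local minimizer of (1.1) satisfies RAKKT, and RAKKT implies AKKT. Moreover, RAKKT implies KKT at $x^*$ for every objective function if and only if GCP holds at $x^*$.*

*Proof.* Let $x^*$ be a local minimizer. Condition (a) follows from the usual penalty argument. Let $x^k$ minimize $f(x)+\|x-x^*\|^2+k\Phi(x)$ on a small closed ball around $x^*$. Then

$$\|x^k-x^*\|^2+k\Phi(x^k)\le f(x^*)-f(x^k). \tag{3.2}$$

Every limit point of $\{x^k\}$ is therefore feasible, and so equals $x^*$. For large $k$, the point $x^k$ is interior to the ball, and $\nabla f(x^k)+k\nabla\Phi(x^k)=-2(x^k-x^*)\to0$.

For (b), let $d\in L$ be a descent direction. Take any $\theta>0$ so small that $\mathbb B(d,\theta)$ consists of descent directions. For small $t$ we have $f<f(x^*)$ on $\mathbb B(x^*+td,\theta t)$, so this ball contains no feasible point. Minimizers of $\Phi$ on these balls satisfy (2.2), and Lemma 2.1 shows that $d$ is blocked. If $F_j$ contains one descent direction, its descent directions have positive measure in $\operatorname{span}F_j$. Hence $F_j$ is not free.

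RAKKT implies AKKT because $\mathbb R_+\nabla\Phi(x)\subset K(x)$ for $x$ near $x^*$.

Finally, RAKKT says exactly that $-\nabla f(x^*)$ belongs to the left side of (3.1). So GCP is sufficient. Its necessity follows by taking $f=-\langle w,\cdot\rangle$ for each $w$ in that set. □

**Corollary 3.2.** *GCP is a constraint qualification.*

The equivalence in Theorem 3.1 is useful only if RAKKT can be reached by an algorithm. We now show that it can.

### 3.2 A penalty method associated with RAKKT

The method must find generic directions in the faces of an unknown limit point, without identifying active sets or ranks. Given $x,\xi\in\mathbb R^n$, $t>0$ and $j\in\{0,\dots,p\}$, define the slacks

$$s_c(d)=t+|c(x)|/t-\langle\nabla c(x),d\rangle,\qquad c\in\mathcal C_j .$$

They are all positive at $d=0$. Let $q$ be the projection of $-\nabla f(x)$ onto the polyhedron $\{d: s_c(d)\ge0,\ c\in\mathcal C_j\}$. Let $e$ minimize the strongly convex function

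$$\tfrac12\|d-\xi\|^2-\sum_{c\in\mathcal C_j}\log s_c(d).$$

The search direction is

$$d_j(x,t,\xi)=\|q\|^2e+\big(1+2\langle\nabla f(x),e\rangle^+\big)q. \tag{3.3}$$

**Lemma 3.3.** *The map $d_j(\cdot,t,\xi)$ is continuous. For $x^*\in\Omega$, the limit $d_j(\xi)=\lim_{t\downarrow0}d_j(x^*,t,\xi)$ exists. If $F_j$ contains a descent direction, then:*

*(i) $d_j(\xi)$ is a descent direction and lies in $\operatorname{ri}F_j$.*

*(ii) For every null set $Z\subset\operatorname{span}F_j$, the set $\{\xi: d_j(\xi)\in Z\}$ is null in $\mathbb R^n$.*

*Proof.* The polyhedron has the Slater point $0$, so it depends continuously on $x$, and so does $q$. The vector $e$ is the unique solution with positive slacks of

$$e-\xi+\sum_{c\in\mathcal C_j}\frac{\nabla c(x)}{s_c(e)}=0. \tag{3.4}$$

The Jacobian of the left side with respect to $e$ is positive definite. By the implicit function theorem, $e$ is continuous in $x$.

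Now set $x=x^*$, $a=\nabla f(x^*)$ and $S=\operatorname{span}F_j$, and write $q_t,e_t$ for the two vectors. We have $\|q_t\|\le\|a\|$, and the cluster points of $q_t$ as $t\downarrow0$ lie in $F_j$. Each $d\in F_j$ has positive slacks for small $t$, so $\|q_t+a\|\le\|d+a\|$. Hence $q_t$ converges to the projection $\bar q$ of $-a$ onto $F_j$.

Let $\mathcal A$ consist of those $c\in\mathcal C_j$ with $c(x^*)=0$ and $\nabla c(x^*)\notin S^\perp$. Then

$$\operatorname{ri}F_j=\{d\in F_j:\ \langle\nabla c(x^*),d\rangle<0\ \text{ for all } c\in\mathcal A\}.$$

Fix $\bar d\in\operatorname{ri}F_j$. Taking the inner product of (3.4) with $e_t-\bar d$ gives

$$\langle e_t-\xi,e_t-\bar d\rangle+\sum_{c\in\mathcal C_j}\frac{s_c(\bar d)}{s_c(e_t)}=|\mathcal C_j| .$$

For small $t$ all the quotients are positive, so both $e_t$ and the quotients are bounded. In particular, $s_c(e_t)$ stays away from zero for $c\in\mathcal A$. Every cluster point $\bar e$ of $e_t$ therefore lies in $\operatorname{ri}F_j$.

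Apply $\Pi_S$ to (3.4). The terms with $c(x^*)\neq0$ tend to zero, and the other terms outside $\mathcal A$ vanish. We obtain

$$\Psi(\bar e)=\Pi_S\xi,\qquad\text{where}\quad \Psi(e)=e-\sum_{c\in\mathcal A}\frac{\Pi_S\nabla c(x^*)}{\langle\nabla c(x^*),e\rangle}.$$

The smooth map $\Psi:\operatorname{ri}F_j\to S$ is the gradient of a strictly convex function, so it is injective. Thus $e_t\to\bar e$, and the limit in the statement is

$$d_j(\xi)=R(\bar e),\qquad\text{where}\quad R(e)=\|\bar q\|^2e+(1+2\langle a,e\rangle^+)\bar q\quad(e\in S).$$

Suppose that $F_j$ contains a descent direction. Then $\langle a,\bar q\rangle=-\|\bar q\|^2<0$. Hence $R(\bar e)\in\operatorname{ri}F_j$ and

$$\langle a,R(\bar e)\rangle=-\|\bar q\|^2(1+|\langle a,\bar e\rangle|)<0,$$

which proves (i).

The map $R$ has two affine pieces. Their linear parts act as $\|\bar q\|^2$ on $S\cap a^\perp$ and as $\pm\|\bar q\|^2$ on $\bar q$, so both are invertible. Consequently $R^{-1}(Z)$ is null in $S$, and so is $\Psi(R^{-1}(Z)\cap\operatorname{ri}F_j)$. The preimage of the latter set under $\Pi_S$ is null in $\mathbb R^n$, which proves (ii). □

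**Algorithm 3.1.** Choose $x^0$, *seeds* $\xi^1,\dots,\xi^M\in\mathbb R^n$, and positive sequences $\rho_k\uparrow\infty$ and $\varepsilon_k\downarrow0$. Put $Q_k=f+\rho_k\Phi$. For $k=1,2,\dots$, start from $x=x^{k-1}$ and proceed as follows.

*Step 1.* Without increasing $Q_k$, move $x$ to a point where $\|\nabla Q_k(x)\|\le\varepsilon_k$.

*Step 2.* For all $j\in\{0,\dots,p\}$, $\ell\in\{1,\dots,M\}$ and $t,\theta\in\{2^{-1},\dots,2^{-k}\}$, put $z=x+t\,d_j(x,t,\xi^\ell)$ and $B=\mathbb B(z,\theta t)$. Find $y\in B$ with $\Phi(y)\le\Phi(z)$ such that

$$\rho_k\Phi(y)\le\varepsilon_k\qquad\text{or}\qquad\operatorname{dist}(-\nabla\Phi(y),N_B(y))\le\varepsilon_k\Phi(y). \tag{3.5}$$

*Step 3.* If one of these points satisfies $Q_k(y)<Q_k(x)-\varepsilon_k$, set $x=y$ and return to Step 1. Otherwise set $x^k=x$.

*Remark 1.* If $Q_1$ has bounded level sets, every iteration terminates, and no global minimization is needed. The gradient method with Armijo steps completes Step 1.

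For Step 2, start the Armijo gradient projection method for $\Phi$ on $B$ at $z$. It is monotone and drives $\operatorname{dist}(-\nabla\Phi(y),N_B(y))$ to zero [10, Theorem 3.2]. While the first test in (3.5) fails, the tolerance in the second exceeds $\varepsilon_k^2/\rho_k$. So one of the two tests is eventually met.

Finally, each return to Step 1 lowers $Q_k$ by more than $\varepsilon_k$.

**Theorem 3.4.** *Let $\{x^k\}$ be generated by Algorithm 3.1.*

*(i) Every limit point is stationary for $\Phi$.*

*(ii) Let $x^*$ be a feasible limit point. Then $-\nabla f(x^*)\in P$. If $F_j$ contains a descent direction, then $d_j(\xi^1),\dots,d_j(\xi^M)$ are all blocked.*

*(iii) Given $f$ and a feasible point $x^*$ that violates RAKKT, there is a null set in $\mathbb R^n$ such that $x^*$ is not a limit point of any run with $\xi^1$ outside this set.*

*(iv) Assume that the constraints are tame and $M\ge2n+1$. There is a null set in $\mathbb R^{nM}$, depending only on the constraints and on $M$, such that for seeds outside it and for every $C^1$ objective, every feasible limit point satisfies RAKKT. In particular, every such point at which GCP holds is a KKT point.*

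*Proof.* We have $\|\nabla f(x^k)+\rho_k\nabla\Phi(x^k)\|\le\varepsilon_k$. This gives (i) and the first claim of (ii).

Suppose that $F_j$ contains a descent direction. Fix a seed $\xi$ and put $d=d_j(\xi)$, which is a descent direction by Lemma 3.3. Let $\theta$ be any negative power of $2$ so small that, for some $\beta>0$, $\langle\nabla f(x^*),u\rangle\le-2\beta$ for all $u\in\mathbb B(d,2\theta)$. For every sufficiently small negative power $t$ of $2$,

$$\|d_j(x^*,t,\xi)-d\|+t\le\theta\qquad\text{and}\qquad f\le f(x^*)-\beta t\ \text{ on }\ x^*+t\,\mathbb B(d,2\theta).$$

Fix such a $t$. Let $z$ and $y$ be the points associated with $(j,\xi,t,\theta)$ in the last pass through Step 2 of iteration $k$. In that pass $x=x^k$. Since $x^*$ is a limit point and $d_j(\cdot,t,\xi)$ is continuous, we may choose $k=k(t)\ge\max\{1/t,1/\theta\}$ so that

$$\|(z-x^*)/t-d_j(x^*,t,\xi)\|\le t\qquad\text{and}\qquad f(x^k)-2\varepsilon_k>f(x^*)-\beta t .$$

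Then $y\in x^*+t\,\mathbb B(d,2\theta)$, so $f(y)<f(x^k)-2\varepsilon_k$. On the other hand, $y$ was rejected in Step 3, so

$$f(y)+\rho_k\Phi(y)\ge Q_k(x^k)-\varepsilon_k\ge f(x^k)-\varepsilon_k .$$

Hence $\rho_k\Phi(y)>\varepsilon_k$. Thus $y$ is infeasible and satisfies the second test in (3.5). As $t\downarrow0$, we have $(z-x^*)/t\to d$ and $\varepsilon_{k(t)}\to0$. Lemma 2.1 shows that $d$ is blocked, which completes (ii).

For (iii), if $x^*$ violates condition (a), it is never a limit point. Otherwise some free face $F_j$ contains a descent direction. By Lemma 3.3(ii), $d_j(\xi^1)$ is free for almost every $\xi^1$, and (ii) excludes $x^*$.

For (iv), fix $j$ and a bounded open box. Let $W$ be the set of tuples $(x,a,\xi^1,\dots,\xi^M)$ such that $x$ is a feasible point of the box and, with $x^*=x$ and $\nabla f(x^*)=a$:

- the face $F_j$ is free and contains a descent direction;
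- all the directions $d_j(\xi^\ell)$ are blocked.

The set $W$ is definable by (T1). Indeed, being blocked is a first-order property. By (T3), a face is free exactly when its blocked directions have empty interior in its span. The direction (3.3) is semialgebraic in $a$, $t$, $\xi$ and the values and gradients of the constraints, by (3.4).

By Lemma 3.3(ii), each fiber of $W$ over $(x,a)$ is a product of $M$ definable null subsets of $\mathbb R^n$. Hence

$$\dim W\le 2n+M(n-1)<Mn .$$

The projection of $W$ onto the seeds is therefore null. Discard these projections for all $j$ and for countably many boxes covering $\mathbb R^n$. By (ii), a feasible limit point that violated RAKKT would place the seeds in one of the discarded sets. □

## 4 Relations with other constraint qualifications

### 4.1 GCP, CCP and the refinements of CCP

**Theorem 4.1.** *The inclusion $P\subset K(x^*)$ implies GCP. It holds under CCP. More generally, it holds under any property of the constraints which ensures, for every objective, that $x^*$ is a KKT point whenever*

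$$x^k\to x^*,\qquad\rho_k\to\infty,\qquad\nabla f(x^k)+\rho_k\nabla\Phi(x^k)\to0. \tag{4.1}$$

*Proof.* The first claim follows from (3.1), and the second from $\mathbb R_+\nabla\Phi(x)\subset K(x)$ near $x^*$. If $\rho_k\nabla\Phi(x^k)\to w\ne0$ with $x^k\to x^*$, then $\rho_k\to\infty$, because $\nabla\Phi(x^*)=0$. So (4.1) holds for $f=-\langle w,\cdot\rangle$, and the assumed property gives $w\in K(x^*)$. □

The sequences (4.1) are those of the external penalty method, that is, of the safeguarded augmented Lagrangian method with null multiplier estimates. Their limits satisfy AGP, PAKKT and AL-AKKT [1, 2, 5]. For tame constraints, Lemma 2.2(i) gives $\rho_k\Phi(x^k)\to0$, so the limits also satisfy CAKKT and PCAKKT. Thus GCP follows from the weakest strict constraint qualification of each of these conditions, with tameness assumed for the last two. It also follows from quasinormality [1] and from the local error bound [3].

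### 4.2 GCP and directional conditions

We say that the *error bound holds along* $d$ if there are $\kappa,\delta>0$ such that

$$\operatorname{dist}(y,\Omega)\le\kappa v(y)\quad\text{for all } y=x^*+tu \text{ with } 0<t<\delta,\ \|u-d\|<\delta .$$

We say that *cone continuity holds along* $u\neq0$ if $K(x^*)$ contains every limit of vectors $w^k\in K(y^k)$ with $y^k\xrightarrow{u}x^*$. CCP requires this along every direction of $\mathbb R^n$.

**Lemma 4.2.** *A direction $d\in L\setminus\{0\}$ is free in each of the following cases:*

*(i) The error bound holds along $d$.*

*(ii) The constraints are tame and cone continuity holds along every $u\in L$ near $d$.*

*Proof.* It suffices to prove that, for all $u\in L$ near $d$,

$$w\in P_u\ \Longrightarrow\ w\in K(x^*)\ \text{ and }\ \langle w,u\rangle\ge0. \tag{4.2}$$

Indeed, if $w=d-u\in P_u$, then (4.2) gives $\|w\|^2=\langle w,d\rangle-\langle w,u\rangle\le0$. In case (ii), (4.2) follows from Lemma 2.2 and the inclusion $\mathbb R_+\nabla\Phi(y)\subset K(y)$.

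In case (i), let $y^k\xrightarrow{u}x^*$ be infeasible, and let $\bar y^k$ be a feasible point nearest to $y^k$. For large $k$, $\|y^k-\bar y^k\|\le\kappa v(y^k)$. Each $c\in\mathcal C_0$ is $C^1$ and satisfies $c(\bar y^k)\le0$, so

$$\langle\nabla c(y^k),y^k-\bar y^k\rangle\ge c(y^k)-o(v(y^k)).$$

Multiplying by $c(y^k)^+$ and summing gives

$$\langle\nabla\Phi(y^k),y^k-\bar y^k\rangle\ge(1-o(1))\,v(y^k)^2 .$$

Hence $\|\nabla\Phi(y^k)\|\ge v(y^k)/(2\kappa)$ for large $k$. This is a directional form of the Polyak–Łojasiewicz inequality in [3], and it shows that $u$ is not flat.

If $\rho_k\nabla\Phi(y^k)\to w\ne0$, the same inequality shows that the numbers $\rho_kc(y^k)^+$ are bounded. Along a subsequence they converge to some $\mu_c\ge0$, and $w=\sum_c\mu_c\nabla c(x^*)$. When $\mu_c>0$, we have $c(y^k)>0$ eventually, so $c(x^*)=0$ and $\langle\nabla c(x^*),u\rangle\ge0$. This proves (4.2). □

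**Theorem 4.3.** *GCP holds if the error bound holds along almost every direction of $L$, with respect to Lebesgue measure on $\operatorname{span}L$. For tame constraints, GCP also holds if cone continuity holds along a dense set of directions of $L$.*

*Proof.* We show that $L$ is free. This is trivial if $L=\{0\}$, and in the first case it follows from Lemma 4.2(i).

In the second case, the directions of $L$ along which cone continuity fails form a definable set with empty interior in $\operatorname{span}L$. By (T3), its closure is null. Lemma 4.2(ii) applies to every nonzero $d\in L$ outside this closure. □

**Example 4.1** (GCP implies neither CCP nor $P\subset K(x^*)$). Take $x^*=0$, $g_1=x_1$ and $g_2=x_1^3+x_2^4$. Then $K(x^*)=\mathbb R_+\times\{0\}$. Along any $u$ with $u_1\ne0$, the direction of $\nabla g_2=(3x_1^2,4x_2^3)$ tends to $(1,0)$, so cone continuity holds along $u$. By Theorem 4.3, GCP holds.

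However, $\nabla\Phi(0,s)=(0,4s^7)$, so $(0,1)\in P\setminus K(x^*)$. For $f=-x_2$, the external penalty method may converge to the origin, which satisfies neither KKT nor RAKKT.

### 4.3 GCP and Abadie's constraint qualification

Consider the condition

$$\operatorname{span}L=\ker h'(x^*). \tag{4.3}$$

It involves only the gradients at $x^*$, and it allows dependent equalities and vanishing gradients. Without equalities, it says that $L$ has nonempty interior.

**Theorem 4.4.** *Assume (4.3). Then GCP holds in each of the following cases:*

*(i) The constraints are tame and Abadie's condition holds.*

*(ii) The inclusion (1.2) holds. In this case every nonzero $d\in\operatorname{ri}L$ is free.*

*Proof.* Put $S=\ker h'(x^*)$. We may assume $S\ne\{0\}$. Let $\bar h$ consist of components of $h$ whose gradients at $x^*$ form a basis of $S^\perp$. The map $\Gamma(x)=(\Pi_S(x-x^*),\bar h(x))$ is a $C^1$ diffeomorphism near $x^*$. For small $\eta>0$, define the closed set

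$$E=\{s\in S:\ \|s\|\le\eta,\ \Gamma^{-1}(s,0)\in\Omega\}.$$

Locally, $\Gamma$ maps $\Omega$ onto $E\times\{0\}$, and $\Gamma'(x^*)d=(d,0)$ for $d\in S$. So the contingent and Clarke tangent cones of $E$ at $0$ equal those of $\Omega$ at $x^*$.

Call $d\in S$ *inward* if $tu\in E$ for all $(t,u)$ near $(0,d)$ with $t>0$ and $u\in S$. The error bound holds along every inward direction. Indeed, let $y=x^*+tu$ with $t$ small and $u\in\mathbb R^n$ near $d$. Then $\bar y=\Gamma^{-1}(t\Pi_Su,0)$ is feasible and, with $\kappa$ a local Lipschitz constant of $\Gamma^{-1}$,

$$\|y-\bar y\|\le\kappa\|\bar h(y)\|\le\kappa v(y).$$

By (4.3) and Theorem 4.3, it remains to prove that almost every $d\in L$ is inward.

In case (i), $E$ is definable, and its boundary $\partial E$ in $S$ has dimension less than $\dim S$. The set

$$X=\{(t,u)\in(0,\infty)\times S:\ tu\in\partial E\}$$

therefore has dimension at most $\dim S$. Put $D=\{u:(0,u)\in\overline X\}$. Since $\{0\}\times D\subset\overline X\setminus X$, (T3) shows that $D$ is null in $S$.

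Let $d\in L\setminus D$. For some $\delta>0$, the connected set $\{tu:\ 0<t<\delta,\ u\in S,\ \|u-d\|<\delta\}$ misses $\partial E$. It meets $E$, because $d\in T_E(0)$ by Abadie's condition. Hence it is contained in $E$, and $d$ is inward.

In case (ii), the Clarke tangent cone of $E$ at $0$ contains $K(x^*)^\circ=L$. Rockafellar [17] proved that if $d$ is interior to the Clarke tangent cone of a closed set $E$ at $0$, then $s+tu\in E$ for all $s\in E$ near $0$, $u$ near $d$ and small $t>0$. Applying this in $S$, we see that every $d\in\operatorname{ri}L$ is inward. The last claim follows from Lemma 4.2(i). □

**Example 4.2** (Abadie's condition alone does not imply GCP). Take $x^*=0$ and the constraints $-x_1^2\le x_2\le x_1^2$ and $x_2^2-x_1^4=0$. The cone $T_\Omega(x^*)$ and all the faces equal $L=\mathbb R\times\{0\}$, and (4.3) fails.

Since $\nabla\Phi(s,0)=(4s^7,0)$, we have $L\subset P$ and $\mathbb R_+u\subset P_u$ for every nonzero $u\in L$. Taking $u=(1-\theta)d$ shows that every nonzero $d\in L$ is blocked. Hence GCP fails.

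*Remark 2.* Constraints of this kind can encode hard problems. Given positive integers $b_1,\dots,b_r$, minimize $x_0$ subject to

$$-x_0^2\le x_i\le x_0^2,\qquad x_i^2=x_0^4\quad(i=1,\dots,r),\qquad \sum_{i=1}^r b_ix_i=0 .$$

If no signed sum of the $b_i$ vanishes, the origin is the only feasible point. Otherwise the origin satisfies Abadie's condition and is not a KKT point. Deciding between these cases is the NP-complete Partition problem.

### 4.4 GCP and complementarity constraints

Suppose that (1.1) consists of ordinary constraints and of triples

$$-G_i\le0,\qquad -H_i\le0,\qquad G_iH_i\le0\ \ (\text{or } G_iH_iac=0),$$

where the alternative means that the product $G_iH_i$ is required to equal zero, and $G_i,H_i$ are of class $C^1$. Call *basic* the ordinary constraint functions and the functions $-G_i,-H_i$. MPCC-LICQ says that the basic functions vanishing at $x^*$ have linearly independent gradients there. A pair is *biactive* if $G_i(x^*)=H_i(x^*)=0$.

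**Theorem 4.5.** *MPCC-LICQ implies GCP. More precisely, $L$ is then a sum of faces $F_j$ all of whose nonzero directions are free.*

*Proof.* Complete the vanishing basic functions to $C^1$ coordinates $\psi=(\psi_1,\dots,\psi_n)$ with $\psi(x^*)=0$. Near $x^*$, each $c\in\mathcal C_0$ with $c(x^*)=0$ has the form $\omega\psi_i$ or $\omega\psi_i\psi_{i'}$. Here $\omega$ is $C^1$, $\omega(x^*)\ne0$, and the second form occurs only for biactive pairs $(i,i')$.

Let $d\in L\setminus\{0\}$ and $\delta=\psi'(x^*)d$. We claim that $d$ is free if

$$\delta_i\delta_{i'}=0\quad\text{for all biactive pairs }(i,i'). \tag{4.4}$$

Let $u\ne0$ be so close to $d$ that $|(\psi'(x^*)u)_i-\delta_i|\le|\delta_i|/4$ whenever $\delta_i\ne0$. Suppose that $(y^k-x^*)/t_k\to u$, and put

$$r^k=\psi'(y^k)^{-1}\big(\psi(y^k)-t_k\delta\big).$$

Then $r^k/t_k\to u-d$.

Consider a function $c\in\mathcal C_0$ with $c(y^k)>0$, where $k$ is large. It has a factor $\psi_i$ with $\delta_i=0$. For $c=\omega\psi_i\psi_{i'}$, this is (4.4). For $c=\omega\psi_i$ with $\delta_i\ne0$, the inclusion $d\in L$ would give $\omega(x^*)\delta_i<0$, and hence $c(y^k)<0$.

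Summing over the factors $\psi_i$ of $c$, we have

$$\frac{\langle\nabla c(y^k),r^k\rangle}{c(y^k)}=\frac{\langle\nabla\omega(y^k),r^k\rangle}{\omega(y^k)}+\sum_i\Big(1-\frac{t_k\delta_i}{\psi_i(y^k)}\Big).$$

The first term on the right tends to zero. One summand equals $1$, and the other, if present, is at least $-1/3-o(1)$. So the left side is at least $1/2$ for large $k$, and

$$\langle\nabla\Phi(y^k),r^k\rangle\ge\Phi(y^k).$$

Since $r^k\to0$, the direction $u$ is not flat. Multiplying by $\rho_k/t_k$ gives $\langle w,u-d\rangle\ge0$ for every $w\in P_u$. Thus $d-u\in P_u$ forces $u=d$, which proves the claim.

In the coordinates $\delta$, the cone $L$ is described by $\delta_i=0$ for $i\in I_0$ and $\delta_i\le0$ for $i\in I_1$. The set $I_0$ indexes the ordinary equalities and the vanishing members of pairs that are not biactive. The set $I_1$ indexes the active ordinary inequalities and the members of biactive pairs.

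If $I_1=\emptyset$, then (4.4) holds on $F_0=L$. Otherwise, each $\psi_i$ with $i\in I_1$ is some $g_j$, and

$$F_j=\{d\in L:\ \delta_{i'}=0\ \text{ for all } i'\in I_1\setminus\{i\}\}.$$

These faces satisfy (4.4), and their sum is $L$. Their polars therefore intersect in $K(x^*)$, which gives (3.1). □

If a pair is biactive, every tangent direction satisfies (4.4), while some directions of $L$ do not. So **GCP does not imply Abadie's condition**.

*Remark 3.* If a feasible limit point of Algorithm 3.1 satisfies the hypotheses of Theorem 4.1, 4.4(ii) or 4.5, then it is a KKT point for *every* choice of seeds, even with $M=1$ and without tameness. This follows from Theorem 3.4(ii) and Lemma 3.3(i).

### 4.5 GCP and conditions defined by residuals

Fix the constraints. A *residual condition* assigns to each $C^1$ objective $f$ an arbitrary function $r_f:\mathbb R^n\to[0,\infty]$. A feasible point satisfies the condition if it is the limit of a sequence with $r_f(x^k)\to0$. We require that all local minimizers satisfy it.

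AKKT is an example. By (3.2), another is given by

$$r_f(x)=\inf_{\rho\ge0}\big\{\|\nabla f(x)+\rho\nabla\Phi(x)\|+\rho\Phi(x)\big\}.$$

Every strict constraint qualification mentioned in Section 4.1 is strict for the latter condition.

**Theorem 4.6.** *There is a residual condition that implies KKT at $x^*$ for every objective if and only if (1.2) holds.*

*Proof.* Assume (1.2), and let $r_f$ be the distance to the set of local minimizers. If $x^*$ is a limit of local minimizers, then $-\nabla f(x^*)\in N_\Omega(x^*)\subset K(x^*)$.

For the converse, a diagonal argument shows that the points satisfying a residual condition form a closed set. Given $w\in N_\Omega(x^*)$, it is therefore enough to find $f$ with $\nabla f(x^*)=-w$ such that $x^*$ is a limit of local minimizers.

We use [18, Theorem 6.11]: each vector of $T_\Omega(x)^\circ$ is the negative gradient at $x$ of a $C^1$ function that attains its minimum over $\Omega$ at $x$. This settles the case $w\in T_\Omega(x^*)^\circ$.

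Otherwise there are distinct feasible points $x^k\to x^*$, all different from $x^*$, and $w^k\in T_\Omega(x^k)^\circ$ with $w^k\to w$. Let $f_k$ be the corresponding functions, and put

$$\varphi_k(x)=f_k(x)-f_k(x^k)+\langle w,x-x^k\rangle,\qquad\eta_k=\|w-w^k\|+1/k .$$

Choose $\delta_k\downarrow0$ so that the balls $\mathbb B(x^k,2\delta_k)$ are disjoint, none contains $x^*$, and $\|\nabla\varphi_k\|\le\eta_k$ on the $k$th ball. On that ball, $|\varphi_k|\le2\delta_k\eta_k$.

Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,1)$ and supported in $\mathbb B(0,2)$. Define

$$f(x)=-\langle w,x\rangle+\sum_k\chi\Big(\frac{x-x^k}{\delta_k}\Big)\varphi_k(x).$$

The terms of the series have disjoint supports and $C^1$ norms of order $\eta_k\to0$. Hence $f$ is $C^1$ and $\nabla f(x^*)=-w$. Near $x^k$, the difference $f-f_k$ is constant, so $x^k$ is a local minimizer. □

Together with Theorem 4.4(ii), this gives the following corollary, which needs no tameness.

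**Corollary 4.7.** *At points satisfying (4.3), every strict constraint qualification of every residual condition implies GCP.*

**Example 4.3** (The converse of Corollary 4.7 fails). Minimize $x_2-x_1^2$ subject to $x_1^4-x_2^2\le0$. At the origin, $T_\Omega(0)=L=\mathbb R^2$, so GCP holds by Theorem 4.4(i). The origin is not a KKT point, and therefore it violates RAKKT. Yet it is the limit of the local minimizers $(s,s^2)$, $s\ne0$, so it satisfies every residual condition.

## 5 Concluding remarks

Refining the residual of AKKT can weaken CCP as far as (1.2), and no further. GCP does not require (1.2), and it is still associated with a method whose nonconvex subproblems are solved only to approximate stationarity. The reason is that Algorithm 3.1 keeps trying steps of fixed lengths as its tolerances shrink, so it can leave a non-KKT point at which local minimizers accumulate.

The gain has a cost. RAKKT describes limit points and cannot be expressed by a residual. Each pass through Step 2 of iteration $k$ solves $(p+1)Mk^2$ local feasibility problems. We have proved no complexity bound and report no numerical experiments. It also remains open whether Theorem 3.4(iv) holds for all $C^1$ constraints.
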